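# Top-$M$ Filtering for Conditional Meta-Learning: A Sharp Threshold for Recalling Relevant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-adaptive structured meta-learning (TASML) adapts to a new task by reweighting $N$ past tasks with kernel ridge weights. In practice only the $M$ largest weights are kept, on the grounds that they mark the most relevant tasks. We ask which tasks they actually mark. For the Gaussian kernel and Gaussian task signatures in any fixed dimension $p\ge2$, we determine up to constants the share of weight that the filter places far from the target. There is a transition at

$$M_*=\frac{N}{(\log N)^{(p+1)/2}(\log\log N)^{3/2}}.$$

If $M\ll M_*$, every recalled task is an outlier and none is near the target. Among sizes $M\le N/3$, the filtered estimator is consistent exactly when $M_*\ll M\ll N$, and no size gives a polynomial worst-case rate. In contrast, sampling $\sqrt N(\log N)^p$ tasks according to the same weights retains the $N^{-1/4}$ rate of the unfiltered estimator.

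## 1 Introduction

Optimization-based meta-learning uses past tasks to learn an initialization for new ones [2]. Conditional methods let this initialization depend on the target task [3], for instance by reweighting the past tasks [1, 4]. In TASML, Wang, Demiris and Ciliberto [1] obtain the weights from kernel ridge regression, following the structured prediction framework of [5], and give an excess risk bound of order $N^{-1/4}$.

That bound concerns an objective involving all $N$ tasks. The implemented algorithm keeps the $M$ largest weights, roughly one percent of them, and renormalizes. This resembles nearest-neighbor averaging, which is consistent whenever $M\to\infty$ and $M/N\to0$ [6]. Ridge weights, however, are not similarities. Rankings by influence functions, a related quantity, are known empirically to favor outliers, which is usually attributed to their large losses [7]. To our knowledge, it has not been determined where the largest Gaussian kernel ridge weights lie, or how many must be kept.

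In this paper we answer both questions when task signatures are Gaussian. The weights have a peak at the target, but they also oscillate, with an amplitude that grows as the density of tasks decreases. Sufficiently rare tasks outrank the peak, and there are of order $M_*$ of them. For example, with $M=N^{0.99}$ and $N$ large, no task within unit distance of the target is recalled, although a constant fraction of all tasks lies there. The losses play no role in this effect.

Our contributions are: *i)* a two-sided formula for the weight given to irrelevant tasks, for every $M\le N/3$; *ii)* a necessary and sufficient condition on $M$ for consistency, with lower bounds that persist for well-specified problems; and *iii)* an $L^2$ estimate of the equivalent kernel on the whole space, accurate enough to resolve its tails. We also show that standard importance sampling avoids the problem.

## 2 Background and Notation

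**Conditional meta-learning.** A task provides datasets $(D^{tr},D^{val})$. An inner algorithm with meta-parameter $\theta\in\Theta$ incurs the loss

$$\ell(\theta)=\mathcal L\big(\mathrm{Alg}(\theta,D^{tr}),D^{val}\big)\in[0,1].$$

We take $\Theta$ compact and $\ell$ continuous. The *signature* $X=\bar\varphi(D^{tr})\in\mathbb R^p$ of the task is the average of a feature map $\varphi$ over its training inputs. Write $F(\theta,x)=\mathbb E[\ell(\theta)\mid X=x]$. A rule $\tau:\mathbb R^p\to\Theta$ has regret and excess risk

$$\mathrm{reg}(\tau,x)=F(\tau(x),x)-\min_\theta F(\theta,x),\qquad \mathcal R(\tau)=\mathbb E_X\,\mathrm{reg}(\tau,X).$$

An estimator is *consistent* if $\mathbb E\,\mathcal R(\tau)\to0$ as the number of tasks grows.

**TASML.** Let $(X_i,\ell_i)_{i=1}^N$ be independent tasks and $k(x,y)=\exp(-\|x-y\|^2/\sigma^2)$. For a target with signature $x$, the estimator of [1] minimizes $\sum_i\alpha_i(x)\ell_i(\theta)$, where

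$$\alpha(x)=(\mathbf K+N\lambda I)^{-1}v(x),\qquad \mathbf K_{ij}=k(X_i,X_j),\qquad v(x)_i=k(X_i,x).$$

**Top-$M$ filtering.** Let $I_M(x)$ index the $M$ largest entries of $\alpha(x)$. We call these tasks *recalled*. The filtered estimator is

$$\tau_M(x)\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{i\in I_M(x)}\tilde\alpha_i\,\ell_i(\theta),\qquad \tilde\alpha_i=\frac{\alpha_i(x)}{\sum_{l\in I_M(x)}\alpha_l(x)}.$$

We consider $1\le M\le N/3$. In this range the recalled weights turn out to be positive with high probability. For $\delta>0$, the *leak* is the share of weight given to tasks farther than $\delta$ from the target:

$$\Lambda_\delta(x)=\sum_{i\in I_M(x)}\tilde\alpha_i\,\mathbf 1\{\|X_i-x\|>\delta\}.$$

## 3 The Tasks Recalled by Top-$M$ Filtering

**Gaussian signatures.** Suppose that task means are Gaussian and that features are Gaussian around their task mean, with a common covariance. Then the signature is Gaussian for any fixed number of shots. Since $k$ is translation invariant, we may center it.

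**Assumption 1.** $X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, density $\gamma$ and $p\ge2$. The regularizer is $\lambda=N^{-a}$, where either $0<a\le1$, or $1<a\le3/2$ and $\sigma^2>32\|\Sigma\|$.

The ridge problem in the analysis of [1] has $a=1/2$. Adding $N^{-1/2}I$ directly to $\mathbf K$, as in their displayed estimator, gives $a=3/2$.

We fix a radius $R$ and consider targets with $\|x\|\le R$. Positive constants $c,C$ may change between lines. They and the constants implicit in $\asymp$ may depend on $p,\Sigma,\sigma,a,R,\delta$, but not on $N,M,x$. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in $x$ and $M$.

**Theorem 1 (Location of the Recalled Tasks).** *Under Assumption 1, let $M\le N/3$. Then w.h.p. the recalled weights are positive and:*

*(i) the leak satisfies*

$$\Lambda_\delta(x)\asymp\varepsilon(M,N):=\min\Big\{1,\ \frac{M_*}{M}+\frac{(M/N)^{1/p}}{\log^{3/2}(N/M)}\Big\};$$

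*(ii) if $M\le M_*$, every recalled task satisfies $\gamma(X_i)\le C\max\{M/M_*,\,1/\log N\}$.*

Thus for $M=o(M_*)$, even the nearest recalled task escapes to infinity. Above $M_*$ the order of the leak first falls and then rises. Its minimum is $(\log N)^{-1/2}(\log\log N)^{-3/2}$, attained at $M\asymp N(\log N)^{-p/2}$.

**Origin of the threshold.** The proof is in Appendix A, and we outline it here. Rescale the coordinates, let $r_i$ be the distance from $X_i$ to $x$, and let $J_{p/2}$ be the Bessel function. For a frequency $\omega\asymp\sqrt{\log N}$, the weights are approximately proportional to

$$\gamma(X_i)^{-1/2}\,\omega^{1/2}\,r_i^{-p/2}J_{p/2}(\omega r_i).$$

The peak at the target has height of order $\omega^{(p+1)/2}$. Elsewhere the envelope is $\gamma(X_i)^{-1/2}r_i^{-(p+1)/2}$, which exceeds a level $t$ on a fraction of order $t^{-2}(\log t)^{-3/2}$ of the distant tasks. Taking $t$ to be the height of the peak gives $M_*/N$.

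**Remark 1 (Connection with equivalent kernels).** Describing a smoother by its equivalent kernel goes back to Silverman [8]. Sollich and Williams [9] derived the Bessel approximation for the Gaussian kernel and also discussed non-uniform densities. The Hermite diagonalization that we use is classical [10, Sec. 4.3]. The resulting operator describes trapped fermions [11], and Deleporte and Lambert [12] prove Bessel limits for general spectral projectors at the scale corresponding to $r\asymp1/\omega$. The Bessel shape is therefore known. Ranking the weights requires an error bound that is small relative to the tail at distances tending to infinity, which Lemma A.1 supplies.

**Theoretical properties.** The leak determines when the filtered estimator learns.

**Theorem 2 (*Informal* – Learning Rates under Filtering).** *Under Assumption 1, and for $M\le N/3$, the estimator $\tau_M$ is consistent for all Lipschitz problems if and only if*

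$$M/M_*\to\infty\qquad\text{and}\qquad M/N\to0.$$

*Even for noiseless problems that are well specified for the Gaussian kernel, its worst-case excess risk is at least $(\log N)^{-C}$ for every such $M$. On fixed problems of this kind it is inconsistent when $M=o(M_*)$, and when $M$ is a constant fraction of $N$.*

Appendix B gives the formal statements. The lower bounds also hold if one adds the target-task term $\mathcal L(\mathrm{Alg}(\theta,D),D)$ used in [1].

## 4 A Practical Alternative: Recall by Sampling

A small recall budget is not itself the obstacle, as Maurey's sampling argument [13] shows. Given $x$, draw $i_1,\dots,i_M$ independently with probabilities $|\alpha_i(x)|/\|\alpha(x)\|_1$, and set

$$\tau_M^{\rm s}(x)\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{l=1}^M\operatorname{sign}\big(\alpha_{i_l}(x)\big)\,\ell_{i_l}(\theta).$$

This uses the same weights and at most $M$ tasks, although some now enter with a negative sign.

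**Theorem 3 (*Informal* – Learning Rates under Sampling).** *For well-specified problems under Assumption 1 with $a=1/2$,*

$$\mathbb E\,\mathcal R(\tau^{\rm s}_M)\le C\Big(N^{-1/4}+\sqrt{(\log N)^p/M}\Big).$$

At $M=\sqrt N(\log N)^p$, sampling attains the rate $N^{-1/4}$, while top-$M$ filtering recalls only outliers.

## 5 Conclusion and Future Works

For Gaussian signatures, the largest Gaussian kernel ridge weights belong to rare tasks, and relevant ones appear only from rank of order $M_*$ onward. This leaves a logarithmically narrow window of consistent filter sizes. The results are asymptotic in $N$ with $p$ fixed, so they do not predict the outcome of the $640$-dimensional experiments in [1]. Growing dimension and non-Gaussian signatures remain open.

# Supplementary Material

Appendix A describes the weights and proves Theorem 1. Appendix B states and proves the formal versions of Theorems 2 and 3. Throughout, Assumption 1 holds and $N$ is large.

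## A The Weights of TASML

### A.1 Reduction to a Harmonic Oscillator

Rotate so that $\Sigma$ is diagonal, and define $\nu_j>0$ by $\cosh2\nu_j=1+\sigma^2/(4\Sigma_{jj})$. Multiply the $j$-th coordinate by $(2\sinh(2\nu_j)/(\sigma^2\nu_j))^{1/2}$. In this appendix, $\gamma$ is the density and $|\cdot|$ the Euclidean norm in the new coordinates. We keep $\|x\|$ for the original, equivalent norm of a signature.

Let $H=-\Delta+V$ with $V(y)=\sum_j\nu_j^2y_j^2$. Mehler's formula states that

$$e^{-sH}(y,y')=\prod_j\Big(\frac{\nu_j}{2\pi\sinh2s\nu_j}\Big)^{1/2}\exp\Big(-\nu_j\frac{(y_j^2+y_j'^2)\cosh2s\nu_j-2y_jy_j'}{2\sinh2s\nu_j}\Big).$$

Comparing exponents gives $\sqrt{\gamma(y)}\,k(y,y')\sqrt{\gamma(y')}=c_0e^{-H}(y,y')$ for a constant $c_0>0$. In particular, $\gamma(y)\propto\exp(-\sum_j\nu_j\tanh(\nu_j)y_j^2)$.

Let $(\beta_l,h_l)$ be the eigenvalues and orthonormal Hermite eigenfunctions of $c_0e^{-H}$. Then $\Phi(y)=(\sqrt{\beta_l}\,h_l(y)/\sqrt{\gamma(y)})_l$ is a feature map for $k$, and $\Gamma=\mathbb E\,\Phi(X)\otimes\Phi(X)=\mathrm{diag}(\beta_l)$. Define

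$$\omega^2=\log(c_0/\lambda)\asymp\log N,\qquad Q=(I+e^{H-\omega^2})^{-1},\qquad z(y)=(\Gamma+\lambda)^{-1/2}\Phi(y).$$

The eigenvalues of $Q$ are $\beta_l/(\beta_l+\lambda)$, so

$$\langle z(x),z(y)\rangle=\frac{Q(x,y)}{\sqrt{\gamma(x)\gamma(y)}}.\tag{A.1}$$

For $0<s\le1$ and all real $u$ we have $(1+e^u)^{-1}\le e^{-su}$. Hence

$$Q(y,y)\le Cs^{-p/2}e^{s\omega^2}\exp\Big(-\sum_j\nu_j\tanh(s\nu_j)y_j^2\Big).\tag{A.2}$$

Taking $s=\omega^{-2}$ gives

$$\|z(y)\|^2\le C\omega^p/\gamma(y),\qquad \mathbb E\|z(X)\|^2\le C\omega^{2p}.\tag{A.3}$$

### A.2 The Equivalent Kernel

Write $r=|y-x|$ and

$$B_x(y)=(2\pi)^{-p}\int_{|\xi|\le\omega}e^{i\xi\cdot(y-x)}d\xi=(2\pi)^{-p/2}(\omega/r)^{p/2}J_{p/2}(\omega r).$$

**Lemma A.1.** $\displaystyle\int_{\mathbb R^p}\big(Q(x,y)-B_x(y)\big)^2dy\le C\omega^{p-4/3}$.

For comparison, the integral of $B_x^2$ over a fixed annulus around $x$ has order $\omega^{p-1}$. The proof applies a spectral separation argument in the spirit of [14] to dyadic frequency shells.

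*Proof.* For a bounded function $\zeta(E)$ of a real variable, let $u[\zeta]$ be the distribution with Fourier transform $\zeta(|\xi|^2-\omega^2)e^{-ix\cdot\xi}$. Then $Q(x,\cdot)=Qu[1]$ and $B_x=u[\mathbf 1_{E\le0}]$.

*High frequencies.* The kernel of $e^{-H}$ is a nondegenerate Gaussian on $\mathbb R^{2p}$, and $\|Qe^H\|\le e^{\omega^2}$. Therefore $\|Qe^{i\xi\cdot}\|_2\le Ce^{\omega^2-c|\xi|^2}$. Integrating in $\xi$, we find a constant $K\ge1$ such that

$$\|Qu[\zeta]\|_2\le C\quad\text{whenever }|\zeta|\le1\text{ and }\zeta=0\text{ on }E\le K\omega^2.\tag{A.4}$$

*One shell.* Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $\chi(E)=\vartheta(E)-\vartheta(E/2)$ is supported in $[1,4]$. For $1\le L\le K\omega^2$ and $0\le t\le1$, define the Schwartz functions

$$u^\pm_{L,t}=u\big[\chi(\pm E/L)e^{-t|E|}\big].$$

With $A=H-\omega^2$, they satisfy $\partial_tu^\pm_{L,t}=\mp(A-V)u^\pm_{L,t}$. Put $P_+=Q$ and $P_-=I-Q$. Then $P_\pm=(I+e^{\pm A})^{-1}$, so $\|e^{\pm tA}P_\pm\|\le1$. Solving the differential equation for each Hermite coefficient gives

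$$P_\pm u^\pm_{L,0}=e^{\pm A}P_\pm u^\pm_{L,1}\mp\int_0^1e^{\pm tA}P_\pm Vu^\pm_{L,t}\,dt.$$

The Fourier transform of $u^\pm_{L,t}$ is bounded by $e^{-tL}$. It is supported in a set of volume at most $CL\omega^{p-2}$, on which $|\xi|\le C\omega$. By the chain rule, its second derivatives are bounded by $C(1+\omega/L)^2e^{-tL/2}$. Multiplication by $V$ acts as $-\sum_j\nu_j^2\partial_{\xi_j}^2$, so Plancherel's theorem yields

$$\|P_\pm u^\pm_{L,0}\|_2\le\|u^\pm_{L,1}\|_2+\int_0^1\|Vu^\pm_{L,t}\|_2\,dt\le C(1+\omega/L)^2L^{-1/2}\omega^{p/2-1}.\tag{A.5}$$

*Summation.* Let $L_0=\omega^{2/3}$ and choose an integer $J$ with $L_1=2^JL_0\in[K\omega^2,2K\omega^2)$. Put $\zeta_0=1-\vartheta(|E|/L_0)$ and $\zeta_\infty=\vartheta(E/L_1)$. On $E\ge-\omega^2$, summing over $L=L_0,2L_0,\dots,L_1/2$, we have

$$1=\zeta_0+\zeta_\infty+\sum_L\big(\chi(E/L)+\chi(-E/L)\big).$$

Consequently,

$$Q(x,\cdot)-B_x=Qu[\zeta_0]-u[\zeta_0\mathbf 1_{E\le0}]+Qu[\zeta_\infty]+\sum_L\big(P_+u^+_{L,0}-P_-u^-_{L,0}\big).$$

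By Plancherel, the first two terms have norm at most $C(L_0\omega^{p-2})^{1/2}=C\omega^{p/2-2/3}$. The third is bounded by (A.4). By (A.5), the sum has norm at most $C(L_0^{-1/2}+\omega^2L_0^{-5/2})\omega^{p/2-1}\le C\omega^{p/2-2/3}$. ∎

### A.3 The Empirical Weights

Set $b=(p+1)/2$, $T=\omega^b$ and $j(u)=\sqrt u\,J_{p/2}(u)$. Define

$$W_i=(2\pi)^{p/2}\omega^{-(p-1)/2}\sqrt{\gamma(x)}\,N\alpha_i(x),\qquad w(y)=\gamma(y)^{-1/2}r^{-b}j(\omega r),$$

and let $e_i=W_i-w(X_i)$. The vector $W$ is a positive multiple of $\alpha(x)$, so it defines the same filter. We write $\mathbb P_N$ and $\mathbb E_N$ for frequencies and averages over the $N$ tasks.

**Lemma A.2.** *W.h.p., $\mathbb E_N[e^2]\le\omega^{-1/4}$, and $|W_i|\le CT\gamma(X_i)^{-1/2}$ for all $i$.*

*Proof.* Let $\hat\Gamma=\mathbb E_N[\Phi\otimes\Phi]$ and $\Xi=\mathbb E_N[z\otimes z]-\mathbb E[z\otimes z]$. Then

$$N\alpha_i(x)=\langle\Phi(x),(\hat\Gamma+\lambda)^{-1}\Phi(X_i)\rangle=\langle z(x),(I+\Xi)^{-1}z(X_i)\rangle.\tag{A.6}$$

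There is a fixed $s\in(0,1/2)$ with $2as<1$ and $2\tanh(s\nu_j)>\tanh\nu_j$ for all $j$. If $a\le1$, strict concavity of $\tanh$ lets us take $s$ just below $1/2$. Otherwise $\cosh2\nu_j>9$. By the triple-angle formulas this gives $\tanh^2(\nu_j/3)>1/5$, hence $2\tanh(\nu_j/3)>\tanh\nu_j$, and we take $s$ just below $1/3$. Now (A.2) gives

$$\mathbb E\|\Xi\|_{\rm HS}^2\le\frac{\mathbb E\|z(X)\|^4}N=\frac1N\int\frac{Q(y,y)^2}{\gamma(y)}dy\le CN^{2as-1}.\tag{A.7}$$

Thus $\|\Xi\|\le N^{-c}\le1/2$ w.h.p., and on this event

$$|N\alpha_i|\le2\|z(x)\|\|z(X_i)\|,\qquad |N\alpha_i-\langle z(x),z(X_i)\rangle|\le2N^{-c}\|z(x)\|\|z(X_i)\|.$$

The first inequality and (A.3) give the bound on $|W_i|$.

Let $W_i^0$ be defined like $W_i$, with $\langle z(x),z(X_i)\rangle$ in place of $N\alpha_i$. The second inequality, (A.3) and Markov's inequality give $\mathbb E_N(W-W^0)^2\le N^{-c}$ w.h.p. By (A.1) and Lemma A.1,

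$$\mathbb E\big(W_i^0-w(X_i)\big)^2=(2\pi)^p\omega^{1-p}\|Q(x,\cdot)-B_x\|_2^2\le C\omega^{-1/3}.$$

Another application of Markov's inequality finishes the proof. ∎

Call a task *near* if $\|X_i-x\|\le\delta$, and *far* otherwise. By Lemma A.2 there is a constant $C_1$ such that, w.h.p.,

$$|W_i|\le C_1T\quad\text{for every near task}.\tag{A.8}$$

Let $n(t)=t^{-2}\log^{-3/2}(2+t)$.

**Lemma A.3.** *There is a constant $t_0\in(0,1)$ such that $\mathbb P_N(W>t_0)>1/3$ w.h.p. Moreover, for each $t\in[t_0,T^2]$ the following hold w.h.p., with constants and probabilities uniform in $t$:*

- *(a) $\mathbb E_N[\,|W|;\ |W|\ge t,\ \text{far}\,]\le Ct\,n(t)$;*
- *(b) $\mathbb P_N\big(W>t,\ \text{far},\ r\le C\sqrt{\log(2+t)}\big)\ge c\,n(t)$;*
- *(c) $\mathbb E_N[\,|W|;\ |W|\ge t\,]\le Ct^{1-p/b}$;*
- *(d) $\mathbb P_N(W>t)\ge ct^{-p/b}$, provided $t\le cT$.*

*Proof.* We first prove the bounds for $w(X)$ under the population law, for $t\in[t_0/2,2T^2]$. We use the standard facts that $j(u)\asymp u^b$ on $(0,1]$, and that $j(u)=\sqrt{2/\pi}\cos(u-(p+1)\pi/4)+O(1/u)$ for $u\ge1$.

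*Choice of $t_0$.* The envelope $\gamma^{-1/2}r^{-b}$ is bounded below by a positive constant. The phase $\omega r$ is asymptotically uniform modulo $2\pi$. This holds uniformly in $x$, since the densities of $r$ form a compact family in $L^1$. Hence $\mathbb P(w>2t_0)\ge0.4$ for small enough $t_0$.

*(a)* Write $\gamma(y)\propto e^{-\varrho^2/2}$, where $\varrho$ is the Mahalanobis norm of $y$. On the far set, $|w|\le Ce^{\varrho^2/4}(1+\varrho)^{-b}$. This bound has finite expectation, which settles bounded $t$. For large $t$, it reaches $t$ exactly when $\varrho\ge\varrho_t$, where $\varrho_t\asymp\sqrt{\log t}$ and $e^{-\varrho_t^2/4}\asymp t^{-1}\varrho_t^{-b}$. The expectation is therefore at most

$$C\int_{\varrho_t}^\infty e^{-\varrho^2/4}\varrho^{p-1-b}d\varrho\le Ct^{-1}\varrho_t^{p-2-2b}=Ct^{-1}\varrho_t^{-3}.$$

*(b)* By monotonicity we may assume that $t$ is large. Along any ray from $x$, the logarithmic derivative of the envelope has order $r$ for large $r$. Let $r_t\asymp\sqrt{\log t}$ be the largest radius at which the envelope equals $3t$. On $[r_t,r_t+1/r_t]$ it lies between $3t$ and $Ct$, so $\gamma\asymp t^{-2}r_t^{-2b}$ there.

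This interval is far and much longer than $1/\omega$. Hence $j(\omega r)>1/3$ on at least a quarter of it, and there $w>t$. Integrating in polar coordinates gives probability at least $ct^{-2}(\log t)^{(p-2-2b)/2}\asymp n(t)$.

*(c)* On the near set $|w|\le Cr^{-b}$. Since $p>b$, this set contributes at most

$$C\int_0^{Ct^{-1/b}}r^{p-1-b}dr\le Ct^{1-p/b}.$$

The far contribution obeys the same bound by (a), because $p/b<2$.

*(d)* In any ball around $x$, we have $j(\omega r)\ge c\min(1,\omega r)^b$ on a fixed proportion of the volume. On that part, $w\ge c\min(T,r^{-b})$. Apply this to the ball of radius $c't^{-1/b}$ with $c'$ small, on which $\gamma\asymp1$.

*Passage to the sample.* Plancherel gives $\mathbb E\,w^2\le C\omega$. By Chebyshev's inequality, each quantity above is w.h.p. within $N^{-1/3}$ of its empirical version. This is negligible, since all the bounds are at least $\omega^{-C}$. Finally, we have the pointwise inequalities

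$$\mathbf 1\{W>t\}\ge\mathbf 1\{w>2t\}-\frac{e^2}{t^2},\qquad |W|\mathbf 1\{|W|\ge t\}\le2|w|\mathbf 1\{|w|\ge t/2\}+\frac{4e^2}t.$$

By Lemma A.2 the error terms are negligible too, because $\omega^{-1/4}t^{-2}=o(n(t))$ uniformly for $t\le T^2$, and $n(t)\le Ct^{-p/b}$. ∎

### A.4 Proof of Theorem 1

Put $q=M/N$ and $q_*=M_*/N$, so that $q_*\asymp n(T)$. Let $\hat t$ be the $M$-th largest $W_i$. By Lemma A.3, $\hat t>t_0$ w.h.p., which proves positivity. Let $U=N^{-1}\sum_{i\in I_M}W_i$, and let $U_{\rm far}$ be the part due to far tasks. Then $\Lambda_\delta=U_{\rm far}/U$. We apply Lemma A.3 at a bounded number of deterministic levels, and all statements below hold w.h.p.

*Part (i) for $q\ge q_*$.* For a small constant $\eta$, set

$$t=\min(q^{-b/p},T),\qquad t_-=\max(t_0,\eta t),\qquad t_+=t/\eta.$$

We claim that $t_-<\hat t<t_+$. The lower bound is known if $t_-=t_0$. Otherwise (d) gives $\mathbb P_N(W>t_-)\ge c\eta^{-p/b}q\ge q$.

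For the upper bound, if $t=q^{-b/p}$, then (c) gives $\mathbb P_N(W\ge t_+)\le C\eta^{p/b}q<q$. If $t=T$, then (A.8) and (a) give $\mathbb P_N(W\ge t_+)\le C\eta^2q_*<q$. This proves the claim.

Thus all tasks above level $t_+$ are recalled, and none below $t_-$. Parts (a) and (b) give $U_{\rm far}\asymp t\,n(t)$.

Next, $U\asymp qt$. The lower bound follows from $U\ge qt_-$. The upper bound follows from (c) if $t=q^{-b/p}$, and from $U\le C_1Tq+U_{\rm far}$ if $t=T$. Since $n$ is decreasing and $2b/p=1+1/p$,

$$\Lambda_\delta\asymp\frac{n(t)}q\asymp\frac{n(q^{-b/p})+n(T)}q\asymp\frac{q^{1/p}}{\log^{3/2}(1/q)}+\frac{q_*}q.$$

The right side is bounded in this range, so it has the order of $\varepsilon(M,N)$.

*Part (i) for $q<q_*$.* If $\hat t>C_1T$, no near task is recalled and $\Lambda_\delta=1$. Otherwise every task above level $C_1T$ is recalled, and (b) gives $U_{\rm far}\ge cTq_*$. The near tasks contribute at most $C_1Tq$. In both cases $\Lambda_\delta\asymp1$.

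*Part (ii).* Let $u=\max(q/q_*,1/\log N)\le1$ and $t'=\eta T/\sqrt u$, which lies in $[t_0,T^2]$. For small $\eta$, (b) gives $\mathbb P_N(W>t')\ge c\eta^{-2}uq_*\ge q$. Every recalled task thus has $W_i>t'$, and Lemma A.2 gives $\gamma(X_i)\le C(T/t')^2\le Cu$. ∎

## B Learning Rates

### B.1 Assumptions

We consider two classes of problems.

**Assumption 2 (Lipschitz problems).** $\Theta\subset\mathbb R^d$ is compact. There is a constant $L$ such that $\ell$ is almost surely $L$-Lipschitz in $\theta$, and each $F(\theta,\cdot)$ is $L$-Lipschitz.

**Assumption 3 (Well-specified problems).** Up to a term independent of $\theta$, we have $\ell(\theta)=\langle\psi(\theta),Y\rangle$ in a separable Hilbert space, with $\|\psi(\theta)\|\le1$ and $\|Y\|\le1$. Moreover, $\mathbb E[Y\mid X=x]=G\Phi(x)$ with $\|G\|_{\rm HS}\le1$.

Assumption 3 is the usual condition of [5], stated directly for the losses of the stored tasks.

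**Problems used for lower bounds.** For $g:\mathbb R^p\to[-1,1]$, let $\mathcal P_g$ be the problem with

$$\Theta=[-1,1],\qquad \ell(\theta)=\tfrac12\big(1+\theta g(X)\big).$$

It arises from an $m$-shot meta-learning problem. Take $\varphi$ to be the identity, inputs with law $\mathcal N(0,m\Sigma)$, zero labels and the absolute loss. Let $\mathrm{Alg}(\theta,D)$ predict $0$ on the inputs of $D$ and $(1+\theta g(\bar\varphi(D)))/2$ elsewhere. The target-task term $\mathcal L(\mathrm{Alg}(\theta,D),D)$ then vanishes identically. In $\mathcal P_g$,

$$g(x)>0\ \text{ and }\sum_{i\in I_M(x)}\tilde\alpha_ig(X_i)<0\quad\Longrightarrow\quad\mathrm{reg}(\tau_M,x)=g(x).\tag{B.1}$$

### B.2 Top-$M$ Filtering

**Theorem B.1 (Lipschitz Problems).** *Let $M\le N/3$.*

*(i) Under Assumption 2, w.h.p.,*

$$\mathrm{reg}(\tau_M,x)\le C(1+L)\Big(\frac{M_*}M+\Big(\frac MN\Big)^{1/p}+\frac1{\sqrt{\log N}}\Big).$$

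*(ii) Some problem satisfying Assumption 2 with $L=1$ has $\mathbb E\,\mathcal R(\tau_M)\ge c\,\varepsilon(M,N)$.*

*(iii) A sequence $M=M(N)$ gives consistency for every problem satisfying Assumption 2 if and only if $M/M_*\to\infty$ and $M/N\to0$.*

*Proof.* (i) The regret is at most one, so assume $q\ge q_*$. We use the notation of Appendix A.4 with $\delta=1$, and split the recalled tasks into three groups.

- Far tasks have total normalized weight at most $Cn(t)/q$.
- Near tasks with $|w(X_i)|\ge W_i/2$ have $r_i\le Ct^{-1/b}$.
- The remaining tasks have $|e_i|>W_i/2$, so $W_i\le4e_i^2/t_-$. Their total normalized weight is at most $C\omega^{-1/4}/(qt^2)\le Cn(t)/q$.

Therefore, uniformly in $\theta$,

$$\Big|\sum_{i\in I_M}\tilde\alpha_iF(\theta,X_i)-F(\theta,x)\Big|\le C(1+L)\big(n(t)/q+t^{-1/b}\big),$$

where $t^{-1/b}=\max(q^{1/p},1/\omega)$.

W.h.p. $\mathbb E_NW^2\le\omega^2$, so $\sum\tilde\alpha_i^2\le\mathbb E_N[W^2]/(NU^2)\le N^{-0.9}$. Condition on the signatures and apply Hoeffding's inequality on a $1/N$-net of $\Theta$. This gives, w.h.p.,

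$$\sup_\theta\Big|\sum_{i\in I_M}\tilde\alpha_i\big(\ell_i(\theta)-F(\theta,X_i)\big)\Big|\le N^{-1/4}.$$

The regret is at most twice the sum of these two errors.

(ii) Take $R=1$ and $\delta=3$. By Theorem 1, $\Lambda_3\ge2\epsilon$ w.h.p., where $\epsilon=c\,\varepsilon(M,N)\le1/2$. Let

$$g(y)=\epsilon-\min\{1,(\|y\|-1)_+\}.$$

For $\|x\|\le1$ we have $g(x)=\epsilon$, while w.h.p. $\sum\tilde\alpha_ig(X_i)\le\epsilon-\Lambda_3<0$. Apply (B.1) and integrate over the unit ball.

(iii) Sufficiency follows from (i) and dominated convergence. If the condition fails, then $\varepsilon(M,N)$ is bounded below along a subsequence. The construction in (ii) then works along that subsequence with one fixed $\epsilon$. ∎

**Theorem B.2 (Well-Specified Problems).** *Let $M\le N/3$. There are noiseless problems satisfying Assumptions 2 and 3 with the following properties.*

- *(i) One fixed problem has $\mathbb E\,\mathcal R(\tau_M)\ge c$ whenever $M\le cM_*$.*
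- *(ii) For each $\kappa>0$, one fixed problem has $\mathbb E\,\mathcal R(\tau_M)\ge c_\kappa>0$ whenever $M\ge\kappa N$.*
- *(iii) For each large $N$, one problem has $\mathbb E\,\mathcal R(\tau_M)\ge(\log N)^{-C}$ for all $M\le N/3$.*

*Proof.* For $0<\epsilon\le1$, let

$$g_\epsilon(y)=c_1(\epsilon^2-\|y\|^2)e^{-\|y\|^2/\sigma^2}.$$

Expanding $e^{2\langle x,y\rangle/\sigma^2}$ shows that each monomial times $e^{-\|y\|^2/\sigma^2}$ belongs to the RKHS of $k$. So for small $c_1$, every $g_\epsilon$ has RKHS norm at most one. Then $\mathcal P_{g_\epsilon}$ satisfies both assumptions, with $\psi(\theta)=\theta$ and $Y=g_\epsilon(X)/2$.

Take $R=1$ and $\delta=3$, and put

$$S=N^{-1}\sum_{i\in I_M}W_i\,g_\epsilon(X_i).$$

If $S<0$ w.h.p., then integrating (B.1) over $\|x\|\le\epsilon/2$ gives $\mathbb E\,\mathcal R(\tau_M)\ge c\epsilon^{p+2}$. It remains to choose $\epsilon$ in each case.

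(i) Take $\epsilon=1$. By Theorem 1(ii), for small $c$ all recalled tasks lie outside the unit ball, so $S<0$.

(ii) Appendix A.4 gives $\hat t\le C_\kappa$ and $U\le C_\kappa$. Hence the tasks counted in Lemma A.3(b) at level $C_\kappa$ are recalled. Their norms lie between $2$ and a constant depending on $\kappa$, so they contribute at most $-c_\kappa$ to $S$. The positive terms total at most $c_1\epsilon^2U$. A small fixed $\epsilon$ therefore gives $S<0$.

(iii) If $\hat t>C_1T$, all recalled tasks are far and $S<0$. Otherwise the tasks counted in Lemma A.3(b) at level $C_1T$ are recalled. They have $2\le\|X_i\|\le C\sqrt{\log\omega}$, hence $g_\epsilon(X_i)\le-\omega^{-C}$. Together they contribute at most $-\omega^{-C'}$ to $S$, with $C'$ independent of $M$ and $\epsilon$. The positive terms come from near tasks and total at most $c_1C_1T\epsilon^2$. Take $\epsilon=\omega^{-C''}$ with $C''$ large. ∎

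### B.3 Recall by Sampling

**Theorem B.3.** *Under Assumption 3 with $a=1/2$, for every $M\ge1$,*

$$\mathbb E\,\mathcal R(\tau_M^{\rm s})\le C\Big(N^{-1/4}+\sqrt{(\log N)^p/M}\Big).$$

*The unfiltered estimator satisfies the same bound without the second term.*

*Proof.* The sampled estimator minimizes $\langle\psi(\theta),\hat g(x)\rangle$, where

$$\hat g(x)=\frac{\|\alpha(x)\|_1}M\sum_{l=1}^M\operatorname{sign}(\alpha_{i_l})\,Y_{i_l}.$$

Its regret is therefore at most $2\|\hat g(x)-G\Phi(x)\|$. Given the tasks, $\hat g(x)$ has mean $\sum_i\alpha_iY_i$. Conditionally on the signatures, (A.6) and the variance decomposition give

$$\mathbb E\|\hat g(x)-G\Phi(x)\|^2\le\lambda^2\|G(\hat\Gamma+\lambda)^{-1}\Phi(x)\|^2+\|\alpha\|_2^2+\|\alpha\|_1^2/M.$$

By (A.7), the event $\|\Xi\|\le1/2$ fails with probability at most $CN^{-1/2}$. On this event $\Gamma+\lambda\preceq2(\hat\Gamma+\lambda)$, so the first term has average at most $2\lambda$ over $x\sim\gamma$. Also,

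$$\|\alpha\|_1^2\le N\|\alpha\|_2^2\le\langle\Phi(x),(\hat\Gamma+\lambda)^{-1}\Phi(x)\rangle\le2\|z(x)\|^2.$$

By (A.3), the right side has average at most $C(\log N)^p$. Since the regret never exceeds one, Jensen's inequality gives

$$\mathbb E\,\mathcal R(\tau^{\rm s}_M)\le C\Big(\lambda+\frac{(\log N)^p}N+\frac{(\log N)^p}M\Big)^{1/2}+CN^{-1/2}.$$

For the unfiltered estimator, the term containing $M$ is absent. ∎
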